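# Unit Characteristic Time for Stochastic Relaxation with a Close Generator and an Acceptance Rule with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An acceptance rule with memory is described for stochastic relaxation on a finite state space. Suppose that a state-dependent generator differs from the Gibbs distribution by a relative error of at most $\bar\delta$, and that candidates arrive at the times of a unit-rate Poisson process. For $\bar\delta<1/2$, Bilbro bounded the characteristic time of the Metropolis–Hastings rule by $1/(1-2\bar\delta)$. Its true worst-case value is known to be $1/(1-\bar\delta)$. The new rule has characteristic time $1$, that of an exact generator, whenever $\bar\delta<(\sqrt5-1)/2$. This is optimal. The rule preserves the Gibbs distribution, treats one candidate at a time, and does not need the normalizing constant. For every $\bar\delta<1$, the best worst-case exponent is identified with the value of an extremal problem in one variable. When candidates arrive at integer times and $\bar\delta\le1/2$, the best asymptotic factor per candidate is $\bar\delta/(1+\sqrt{1+\bar\delta})^2$, compared with $\bar\delta$ for Metropolis–Hastings.

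## 1 Introduction

A generator that is only approximately correct will be shown to yield the same rate of equilibration as an exact one, provided that the approximation is close enough and the acceptance rule has memory. The rule will be constructed and shown to preserve the Gibbs distribution. Its exponent will then be matched by a lower bound for all acceptance rules with the same information. A simpler rule will be given for a special case that arises in image restoration.

Let $\pi$ be the Gibbs distribution, let $\gamma(y|x)$ be the generator, and let $p(x,t)$ be the distribution of the state at time $t$. Put

$$\epsilon(x,t)=\frac{p(x,t)}{\pi(x)}-1,\qquad \bar\epsilon(t)=\max_x|\epsilon(x,t)|.$$

In continuous time, an exact generator gives $\bar\epsilon(t)=e^{-t}\bar\epsilon(0)$. Theorem 4 of Bilbro [1] assumes $|\gamma(y|x)/\pi(y)-1|\le\bar\delta<1/2$ and gives $\bar\epsilon(t)\le e^{-(1-2\bar\delta)t}\bar\epsilon(0)$ for the Metropolis–Hastings rule [7]. Theorem 4 below changes only the acceptance probabilities and obtains

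$$\bar\epsilon(t)\le Ce^{-t}\,\bar\epsilon(0)\qquad\text{for }\bar\delta<\frac{\sqrt5-1}{2},$$

where $C$ depends only on $\bar\delta$.

Earlier work has settled what the Metropolis–Hastings rule can do. Minorization improves the exponent $1-2\bar\delta$ to $1-\bar\delta$ [11], and the exact analyses of Liu [9] and Wang [18] show that this is sharp. Peskun's ordering [13] shows that no other reversible acceptance matrix has a larger spectral gap. Yang and Liu [20] proved that independent multiple-try Metropolis is no faster at equal cost. Unbounded weights are treated in [4].

There are also optimality results for general selection rules. Under the one-sided hypothesis $\gamma\ge a\pi$, Shin, Pang and Jun [15] show that $(1-a)^n$ is the minimax total variation error for selecting among $n$ independent candidates, using an obstruction from [2]. Kurennoy, Yarullin and Reid [8] show that the order of the Metropolis–Hastings error for nearly exact generators cannot be uniformly improved. The examples of [15] have no common upper bound on $\gamma/\pi$. Bilbro's hypothesis supplies such a bound, and the present improvement depends on it.

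The rule proposed here uses memory, as do delayed rejection [16] and lifted chains [5]. It differs from them in making late corrections of both signs, whose errors cancel in the mean. Its ingredients include rejection sampling, the reciprocal importance sampling identity [6], and signed estimators obtained by randomizing a series [3, 10]. The lower bound uses the analyticity of coin-tossing probabilities, as in [12], and a complex-variable argument like that in [14]. Polynomial approximation as a way to reduce bias is familiar from [19].

## 2 Development of the general theory

Let $\psi(x)=e^{-U(x)/T}$, $Z=\sum_x\psi(x)$ and $\pi=\psi/Z$ on a finite set. Assume that

$$a\le\frac{\gamma(y|x)}{\pi(y)}\le b\qquad\text{for all }x,y, \tag{1}$$

where $0<a<1<b<\infty$. Bilbro's hypothesis is the case $a=1-\bar\delta$, $b=1+\bar\delta$.

Candidates arrive at the times of a *clock*. The *Poisson clock* has rate one and gives the continuous-time model of [1]. The *unit clock* has arrivals at $1,2,\dots$. For either clock, the arrivals after an integer time form an independent copy of the clock. Let $N_t$ count the arrivals in $(0,t]$, and put $\omega(t)=\Pr(N_t=0)$, with $\omega(t)=1$ for $t<0$.

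At each arrival a candidate is drawn from $\gamma(\cdot|x)$, where $x$ is the current state. It either replaces $x$ or is discarded. An *acceptance rule* makes this decision. It may use $a$, $b$, $\gamma$, private random numbers, and the whole history, including arrival times. It may evaluate $U$ only at the initial state, at the candidates, and at one reference state $o$ fixed in advance. It is given neither $Z$ nor the initial distribution.

For a given rule, let $\eta(t)\in[0,\infty]$ be the least constant such that

$$\bar\epsilon(t)\le\eta(t)\,\bar\epsilon(0) \tag{2}$$

for all finite spaces, all pairs satisfying Equation 1, and all initial distributions. A finite $\eta(t)$ requires the rule to preserve $\pi$. Define the optimal exponent and characteristic time by

$$\lambda^*=\sup_{\text{rules}}\ \liminf_{t\to\infty}\frac{-\log\eta(t)}{t},\qquad \tau^*=1/\lambda^*.$$

It is useful to see first why memory is needed. The Metropolis–Hastings matrix is reversible and has entries at least $a\pi(y)$. It therefore contracts $\bar\epsilon$ by the factor $1-a$ at each step, which gives $\eta(t)\le e^{-at}$ for the Poisson clock.

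Conversely, suppose that $\gamma(x|u)=a\pi(x)$ for all $u$, where $\pi(x)$ is very small. In equilibrium the flow into $x$ is at most $a\pi(x)$ per step. Any fixed acceptance matrix that preserves $\pi$ must then leave $x$ with probability at most $a$. Starting at $x$ and letting $\pi(x)\to0$ gives $\eta(t)\ge e^{-at}$. A rule with memory can instead reserve the available outflow for trajectories that have not yet moved.

**Weights.** A candidate $y$ generated from $x$ has weight $w(y|x)=\psi(y)/\gamma(y|x)$. All weights lie in $[Z/b,Z/a]$, and

$$\sum_y\gamma(y|x)\,w(y|x)=Z\qquad\text{for every }x. \tag{3}$$

Put $R=b/a$ and $c=R^{-2}$. Rescale $\psi$, and with it $Z$, so that $w(o|o)=1/R$. All weights then lie in $[c,1]$. Write

$$\nu(y)=\gamma(y|o),\qquad w(y)=w(y|o),\qquad \delta(y)=\frac{\nu(y)}{\pi(y)}-1=\frac{Z}{w(y)}-1.$$

Then $\sum_y\pi(y)\delta(y)=0$ and $\nu(y)\le R\,\gamma(y|x)$.

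**Calibration.** A *calibration routine* chooses an integer $S\ge0$ from private random numbers alone. It watches independent copies of a weight $W$ arrive for $S$ units of time, and returns a number $D$. It must satisfy

$$|D|\le B,\qquad \mathbb E D=1/Z \tag{4}$$

for every law of $W$ on $[c,1]$ that has mean $Z$ and support in $[Z/b,Z/a]$. The routine has *exponent* $\lambda$ if also

$$\big|\mathbb E[D\,\mathbf 1_{S=n}]\big|\le Ce^{-\lambda n}\qquad(n\ge0). \tag{5}$$

The constants $B\ge1$ and $C$ must not depend on the law of $W$. The absolute value in Equation 5 stands outside the expectation, so cancellation can be used. Routines are constructed in Theorem 2.

**The rule.** Given a routine, choose an integer $k\ge1$ and then an integer $t_0$ so large that

$$\beta:=\Pr(N_{t_0}\ge k+2)\ge\frac12,\qquad (1-c)^k+\Pr(N_{t_0}<k)\le\frac{c^3}{8B}. \tag{6}$$

Let $x$ be the initial state and $W_n$ the weight of the $n$th candidate. Every candidate is rejected except as follows.

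1. If the first candidate arrives by time $t_0$, draw $V$ uniformly from $[0,1]$ and accept when $V\le W_1$. Mark the trajectory I if $V\le c/2$, and II if $c/2<V\le c$.

2. Up to time $t_0$, as long as nothing has been accepted, accept candidate $n$ with probability $W_n$ for $2\le n\le k$.

3. If nothing has been accepted by time $t_0$, accept the next candidate.

4. At time $t_0$, erase the mark if $N_{t_0}<k+2$. A trajectory that remains marked holds its first candidate, denoted $u$. It computes
$$H=\sum_{n\ge0}\Pr(N_{t_0}=n)\prod_{i=1}^{\min(n,k)}(1-W_{i+1}).$$

5. With mark I, accept the first candidate $v$ after time $t_0$ with probability
$$\frac{2H}{c\beta}\cdot\frac{\gamma(u|x)\nu(v)+\nu(u)\psi(v)/w(x)}{\gamma(u|x)\gamma(v|u)}. \tag{7}$$

6. With mark II, run the calibration routine on the weights arriving in $(t_0,t_0+S]$. Accept the next candidate $v$ with probability
$$\frac{\nu(u)\nu(v)}{\gamma(u|x)\gamma(v|u)}\left[\frac c2+\frac{HD}{c\beta}\left(1-\frac{W_{k+2}}{w(x)}\right)\big(w(v)-w(u)\big)\right]. \tag{8}$$

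These expressions are probabilities. Equation 6 gives $0\le H\le c^3/(8B)$. The second fraction in Equation 7 is at most $R+R^2/c\le2/c^2$, so the product is at most $1$. In Equation 8, the second term in the bracket has magnitude at most $2HB/c^2\le c/4$, and the prefactor is at most $1/c$.

### 2.1 Asymptotic convergence

Steps 1 and 2 are rejection sampling, and step 3 forces the remaining trajectories to accept a candidate. Step 5 repairs the loss of stationarity caused by step 3. Step 6 removes the dependence on the initial state. The combined effect can be calculated exactly.

Let $P_t(y|x)$ be the distribution at time $t$ from the initial state $x$. Let $\mathbb E_u$ refer to calibration on candidates from $\gamma(\cdot|u)$. Define

$$q(t)=\mathbb E(1-Z)^{\min(N_t,k)},\qquad q_0=q(t_0),$$

$$e_u(t)=\sum_{n\ge0}\mathbb E_u[D\,\mathbf 1_{S=n}]\;\omega(t-t_0-n), \tag{9}$$

$$G_t(y)=\frac{\nu(y)}{2\pi(y)}\sum_u\nu(u)\big(w(y)-w(u)\big)\big(e_u(t)+e_y(t)\big).$$

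**Theorem 1:** Assume Equation 1, and use either clock and any calibration routine. For $t\le t_0$,

$$P_t(y|x)=\pi(y)+q(t)\big(\mathbf 1_{y=x}-\pi(y)\big). \tag{10}$$

For $t\ge t_0$, with $\omega=\omega(t-t_0)$,

$$P_t(y|x)=\pi(y)+q_0\omega\big(\mathbf 1_{y=x}-\pi(y)\big)+q_0\,\delta(x)\pi(y)\big(\omega\,\delta(y)+G_t(y)\big). \tag{11}$$

The rule preserves $\pi$ at all times and converges to $\pi$. Moreover, $\bar\epsilon(t)\le\bar\epsilon(0)$ for $t\le t_0$, and for $t\ge t_0$

$$\bar\epsilon(t)\le3b\Big(\omega(t-t_0)+\max_u|e_u(t)|\Big)\bar\epsilon(0). \tag{12}$$

**Proof:** A trial in step 1 or 2 generates and accepts $y$ with probability $\gamma(y|x)w(y|x)=Z\pi(y)$. This gives Equation 10.

At time $t_0$, the probability of holding $u$ with a specified mark is $(c\beta/2)\gamma(u|x)$. Given this event, the candidates from the second through $v$ are independent draws from $\gamma(\cdot|u)$. By Equation 3, $H$ has conditional mean $q_0$, and $1-W_{k+2}/w(x)$ has conditional mean $-\delta(x)$. These two quantities, the calibration, and $v$ use disjoint sets of candidates.

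First omit the move in step 6. Steps 3 and 5 both act at the first arrival after $t_0$. Step 3 replaces the mass $q_0$ at $x$ by $q_0\gamma(\cdot|x)$. Step 5 carries the mass

$$q_0\big[\gamma(u|x)\nu(v)+\nu(u)\psi(v)/w(x)\big]$$

from $u$ to $v$. Its inflow minus outflow at $y$ is

$$q_0\big[\nu(y)-\gamma(y|x)+(1+\delta(x))(\pi(y)-\nu(y))\big].$$

Adding this to $(1-q_0)\pi(y)+q_0\gamma(y|x)$ gives the distribution after that arrival:

$$\pi(y)\big[1-q_0\,\delta(x)\delta(y)\big]. \tag{13}$$

The arrival occurs by time $t$ with probability $1-\omega$, and its waiting time is independent of the other variables.

Now include step 6, and let $\Theta$ be the arrival time of its candidate $v$. The law of $\Theta$ does not depend on $u$, because $S$ is chosen privately. Equations 4 and 9 give $\mathbb E_u[D\mathbf 1_{\Theta\le t}]=1/Z-e_u(t)$. The mass carried from $u$ to $v$ by time $t$ is therefore

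$$\nu(u)\nu(v)\left[\frac{c^2\beta}{4}\Pr(\Theta\le t)-\frac{q_0\delta(x)}2\big(w(v)-w(u)\big)\Big(\frac1Z-e_u(t)\Big)\right].$$

The first term is symmetric in $u$ and $v$ and has no net effect. The inflow minus outflow of the second term at $y$ is

$$-\frac{q_0\delta(x)\nu(y)}2\sum_u\nu(u)\big(w(y)-w(u)\big)\Big(\frac2Z-e_u(t)-e_y(t)\Big).$$

Since $\nu(y)(w(y)-Z)/Z=-\pi(y)\delta(y)$, this equals $q_0\delta(x)\pi(y)(\delta(y)+G_t(y))$. Add it to the mixture of Equation 10 at $t_0$, with weight $\omega$, and Equation 13, with weight $1-\omega$. The result is Equation 11.

Average Equation 11 over the initial distribution and use $\sum_x\pi(x)\delta(x)=0$ to obtain

$$\epsilon(y,t)=q_0\omega\,\epsilon(y,0)+q_0\big(\omega\delta(y)+G_t(y)\big)\sum_x\pi(x)\delta(x)\epsilon(x,0).$$

Here $|\delta|\le b$, $\sum_x\pi(x)|\delta(x)|\le2$ and $|G_t|\le b\max_u|e_u(t)|$, which gives Equation 12. The bound for $t\le t_0$ follows from Equation 10. Together these bounds show that $\pi$ is preserved. Finally, $e_u(t)\to0$ by dominated convergence. □

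### 2.2 Finite time behavior

Equation 12 reduces fast equilibration to fast calibration. It will turn out that the hardest weights to calibrate take only two values, $1$ and $r$. Put $r_0=\min(b,1/a)$. For $r_0\le r\le R$ define

$$z=1+(r-1)p,\qquad p_r=-\frac1{r-1},\qquad I_r=\{p\in[0,1]:ar\le z\le b\}.$$

Here $z$ is the mean weight when the value $r$ has probability $p$, and $z$ vanishes at $p_r$. The interval $I_r$ expresses Equation 1, and its endpoints are continuous in $r$. It equals $[0,1]$ at $r=r_0$, has positive length for $r<R$, and is a single point at $r=R$.

Suppose that each arrival carries an independent label, equal to $1$ with probability $p$ and to $0$ otherwise. A *block* of integer length $\ell\ge1$ is a $[-1,1]$-valued statistic, possibly randomized, of the arrivals and labels in $(0,\ell]$. Its conditional mean $\phi(i,j)$, given $i$ zeros and $j$ ones, does not depend on $p$. Its mean is therefore the entire function

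$$\Phi(p)=\sum_{i,j\ge0}\Pr(N_\ell=i+j)\binom{i+j}{j}(1-p)^ip^j\,\phi(i,j), \tag{14}$$

called its *response*. A block is *admissible for* $r$ if $\Phi(p_r)>1$. For each clock, define

$$\Lambda_r=\sup_{\text{admissible blocks}}\ -\frac1\ell\log\max_{I_r}|\Phi|,\qquad \Lambda=\inf_{r_0\le r\le R}\Lambda_r. \tag{15}$$

Any block with $\Phi(p_r)>0$ can be made admissible by *padding*. Multiply it by the indicator that a further window of length $m$ contains no label $1$. The response is multiplied by $\mathbb E(1-p)^{N_m}$, which is at most $1$ on $[0,1]$ and tends to infinity at $p_r$ as $m$ grows.

In particular, $\Lambda_R=\infty$. Indeed, if $I_R=\{p^*\}$, pad the block of length one that returns $p^*$ minus the first label, or $0$ if nothing arrives. Its response vanishes at $p^*$.

**Theorem 2:** For either clock and every $0<\lambda<\Lambda$, there is a calibration routine with exponent $\lambda$.

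**Proof:** First $1/Z$ is expressed through clipped weights. For $c\le s\le s'\le1$ put

$$[W]=\min(s',\max(s,W)),\qquad Z_{s,s'}=\mathbb E\,[W],\qquad J(s,s')=\Pr(W<s)\Pr(W>s').$$

The Lipschitz function $Z_{s,s'}$ has partial derivatives $\Pr(W<s)$ and $\Pr(W>s')$ almost everywhere. Hence

$$2\int_c^{s'}\Pr(W<s)\,Z_{s,s'}^{-3}\,ds=Z_{c,s'}^{-2}-(s')^{-2}.$$

Multiply by $\Pr(W>s')$ and integrate over $[c,1]$. The right side becomes $(1/c-1/Z)-(1/c-\mathbb E(1/W))$, so

$$\frac1Z=\mathbb E\frac1W-2\iint_{c<s<s'<1}J(s,s')\,Z_{s,s'}^{-3}\,ds\,ds'. \tag{16}$$

If $J(s,s')>0$, then $Z/b<s<s'<Z/a$. In that case $s'/s<R$, and

$$as'W/Z\le\min(W,s')\le[W]\le\max(W,s)\le bsW/Z.$$

Taking means gives

$$as'\le Z_{s,s'}\le bs. \tag{17}$$

Whenever $s'/s<R$, put $r=\max(r_0,s'/s)$ and give a weight the label $1$ with probability $([W]/s-1)/(r-1)$. The labels have a parameter $p$ for which $z=Z_{s,s'}/s$. If $J(s,s')>0$, then $p\in I_r$, by Equation 17 or because $I_{r_0}=[0,1]$.

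Next the blocks are chosen. Fix $\lambda<\lambda'<\Lambda$. Each $r\in[r_0,R]$ has a block with

$$\Phi(p_r)>1,\qquad \max_{I_r}|\Phi|<e^{-\lambda'\ell}.$$

Replace the block by its conditional mean $\phi$. Equation 14 converges uniformly on compact sets, so $\phi$ may be truncated to finite support, and $\Phi$ is then a polynomial. Both strict inequalities persist near $r$. By compactness, there are a number $\theta\in(0,1)$ and a finite list of such blocks so that every $r$ has a listed block with

$$\Phi(p_r)\ge1/\theta,\qquad \max_{I_r}|\Phi|\le e^{-\lambda'\ell}. \tag{18}$$

Assign to $r$ the first such block in the list, and put

$$F=\Phi/\Phi(p_r),\qquad Q=\big((1-F)/z\big)^3.$$

Since $F(p_r)=1$, $Q$ is a polynomial in $p$. Its degree and coefficients are bounded uniformly in $r$. On $[0,1]$ we have $|F|\le\theta$, so

$$z^{-3}=Q\sum_{j\ge0}\binom{j+2}2F^j. \tag{19}$$

Let the integer $L$ exceed the degree of every $Q$ by at least two. A window of length $L$ yields a uniformly bounded statistic $\widehat Q$ with mean $J(s,s')Q(p)$, as follows. Return $0$ unless there are at least $L$ arrivals. Otherwise, in $Q$ replace each $p^i$ by the product of the labels of arrivals $3,\dots,i+2$. Multiply by the indicator that the first weight is below $s$ and the second is above $s'$, and divide by $\Pr(N_L\ge L)$.

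The routine now tosses a fair coin. On heads it takes $S=1$. It returns $2/(W\Pr(N_1\ge1))$, where $W$ is the first weight, or $0$ if nothing arrives.

On tails it draws $(s,s')$ uniformly from the region $c<s<s'<\min(1,Rs)$, whose area is denoted $A$. It draws an integer $j\ge0$ with probability $(1-\theta)^3\binom{j+2}2\theta^j$ and takes $S=L+j\ell$. From consecutive windows it obtains $\widehat Q$ and $j$ values $\phi_1,\dots,\phi_j$ of the assigned block. It returns

$$D=-\frac{4A\,\widehat Q}{s^3(1-\theta)^3}\prod_{i=1}^j\frac{\phi_i}{\theta\,\Phi(p_r)}.$$

The duration $S$ depends only on private random numbers, and $D$ is bounded by Equation 18. Heads contributes $\mathbb E(1/W)$ to $\mathbb ED$. The windows are independent, so tails contributes

$$-2\iint J(s,s')\,s^{-3}\,Q(p)\sum_{j\ge0}\binom{j+2}2F(p)^j\,ds\,ds'.$$

Equations 16 and 19 give $\mathbb ED=1/Z$.

For fixed $(s,s')$, at most one $j$ gives $S=n$. Where $J>0$, that term has $|F(p)|^j\le e^{-\lambda'(n-L)}$. Hence $|\mathbb E[D\mathbf 1_{S=n}]|\le C(1+n)^2e^{-\lambda'n}$, which implies Equation 5. □

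The next result shows that the construction loses nothing in the exponent.

**Theorem 3:** Under Equation 1, $\lambda^*=\min(1,\Lambda)$ for the Poisson clock and $\lambda^*=\Lambda$ for the unit clock. For the Poisson clock, every rule has $\eta(t)\ge e^{-t}$. If $\Lambda>1$ for that clock, some rule has $\eta(t)\le Ce^{-t}$ for all $t\ge0$, where $C$ depends only on $a$ and $b$.

**Proof:** Take a routine with exponent $\lambda<\Lambda$, and substitute Equation 5 into Equation 9. For the unit clock, $\omega(t)=\mathbf 1_{t<1}$, so $|e_u(t)|\le Ce^{-\lambda t}$. For the Poisson clock and $\lambda\ne1$,

$$|e_u(t)|\le C\sum_{n\ge0} e^{-\lambda n}\min\big(1,e^{-(t-t_0-n)}\big)\le C'e^{-\min(1,\lambda)t}.$$

Theorem 1 now gives all the asserted upper bounds on $\eta$.

For the lower bounds, fix any rule. First let $\pi=\gamma$ be uniform on $K$ states, and start from one state. With the Poisson clock, $\bar\epsilon(t)\ge Ke^{-t}-1$, while $\bar\epsilon(0)=K-1$. Letting $K\to\infty$ gives $\eta(t)\ge e^{-t}$.

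Now use either clock, and fix $r\in[r_0,R)$ and an integer $t$. Let the generator and the initial distribution be uniform on $K$ states. Label the states independently with parameter $p$, and put $\psi=r$ on label $1$ and $\psi=1$ on label $0$. Let $f_K(p)$ be the probability, averaged over the labeling, that the state at time $t$ has label $1$. If the rule is undefined on some history, let it reject there.

The experiment can be simulated by revealing each label when its state is first seen. This needs two initial labels, for the starting state and for $o$, and at most one label per arrival. Conditioning on the two initial labels and using Equation 14 shows that $f_K$ extends to an entire function. Coupling the labels shows that $f_K$ has Lipschitz constant at most $t+2$ on $[0,1]$.

Let $p$ be interior to $I_r$. As $K\to\infty$, Equation 1 holds with probability tending to one, and the Gibbs probability of label $1$ tends in probability to $rp/z$. When Equation 1 holds, $\bar\epsilon(0)\le b$. Equation 2 and the common Lipschitz bound therefore give

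$$\limsup_{K\to\infty}\ \max_{I_r}\big|f_K(p)-rp/z\big|\le b\,\eta(t). \tag{20}$$

The simulation also defines a block of length $t+3$. Return $0$ unless the first three units of time contain at least three arrivals. Otherwise use the first two labels as the initial labels and call the third $\xi$. Simulate the rule during the remaining time, and let $\xi'$ be the label of the final state. Return

$$\frac{(1-\xi)\xi'-r\,\xi(1-\xi')}{r}.$$

The response is $\Pr(N_3\ge3)\,(zf_K(p)-rp)/r$. At $p_r$ it equals $\Pr(N_3\ge3)/(r-1)$, whatever the rule, $K$ and $t$. Padding of a fixed length $m$ thus makes the block admissible. Since $z\le r$ on $I_r$, Equations 15 and 20 give

$$b\,\eta(t)\ge e^{-\Lambda_r(t+3+m)}.$$

Hence $\lambda^*\le\Lambda_r$ for every $r<R$. Since $\Lambda_R=\infty$, it follows that $\lambda^*\le\Lambda$. □

It remains to evaluate $\Lambda$. The main conclusion comes from the textbook fact that a Poisson variable $N$ with mean $\mu$ satisfies $\mathbb E(-1)^N=e^{-2\mu}$.

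**Theorem 4:**

(i) Use the Poisson clock and assume Equation 1. Then $\Lambda\ge2ab/(b-a)$. If $1/a-1/b<2$, there is an acceptance rule with memory such that

$$\bar\epsilon(t)\le Ce^{-t}\,\bar\epsilon(0)\qquad(t\ge0), \tag{21}$$

where $C$ depends only on $a$ and $b$. This is optimal up to the value of $C$. In particular, Equation 21 holds if $|\gamma(y|x)/\pi(y)-1|\le\bar\delta<(\sqrt5-1)/2$.

(ii) For the Poisson clock with $a=1-\bar\delta$, $b=1+\bar\delta$ and $0<\bar\delta<1$,

$$\max\left(1,\frac{\bar\delta^2}{8(1-\bar\delta^2)}\right)\le\tau^*\le\max\left(1,\frac{\bar\delta}{1-\bar\delta^2}\right). \tag{22}$$

(iii) For the unit clock with $a=1-\bar\delta$, $b=1+\bar\delta$ and $0<\bar\delta\le1/2$,

$$e^{-\lambda^*}=\frac{\bar\delta}{\big(1+\sqrt{1+\bar\delta}\big)^2}. \tag{23}$$

**Proof:** (i) Take $\phi(i,j)=2e^{2\ell p_r}(-1)^j$. Since $p_r<0$, this lies in $[-1,1]$ for large $\ell$. Its response is

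$$\Phi(p)=2e^{-2\ell(p-p_r)}=2e^{-2\ell z/(r-1)},$$

so it is admissible. On $I_r$ we have $z\ge ar$. Letting $\ell\to\infty$ gives

$$\Lambda_r\ge\frac{2ar}{r-1}\ge\frac{2aR}{R-1}=\frac{2ab}{b-a}.$$

The last expression exceeds $1$ exactly when $1/a-1/b<2$, and Theorem 3 then applies. For $a=1-\bar\delta$ and $b=1+\bar\delta$ it equals $(1-\bar\delta^2)/\bar\delta$, which exceeds $1$ when $\bar\delta<(\sqrt5-1)/2$.

(ii) The upper bound follows from (i) and Theorem 3. For the lower bound take $r=1/a$, so that $I_r=[0,a]$ and $p_r=-a/\bar\delta$. For complex $p$, Equation 14 gives

$$|\Phi(p)|\le e^{\ell(|p|+|1-p|-1)}\le e^{\ell(|p|+|a-p|-a)}.$$

Substitute $p=a/2-a(\zeta+\zeta^{-1})/4$. On the circle $|\zeta|=e^s$ we have $|p|+|a-p|=a\cosh s$. The unit circle maps onto $I_r$, and $p_r$ is the image of $e^{s_0}$, where $s_0>0$ and $\cosh s_0=1+2/\bar\delta$.

By Hadamard's three circles theorem, the logarithm of the maximum modulus on $|\zeta|=e^s$ is convex in $s$. Comparing $s=0$, $s_0$ and $2s_0$ shows that an admissible block satisfies

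$$1<\Phi(p_r)^2\le e^{\ell a(\cosh2s_0-1)}\max_{I_r}|\Phi|.$$

Thus $\Lambda\le a(\cosh 2s_0-1)=8(1-\bar\delta^2)/\bar\delta^2$.

(iii) The right side of Equation 23 is $\rho=(\sqrt b-1)/(\sqrt b+1)$. Recall Chebyshev's theorem. Among polynomials of degree at most $\ell$ that equal $1$ at $z=0$, the least maximum modulus on $[m,bm]$, for $m>0$, is $2/(\rho^\ell+\rho^{-\ell})$. The extremal polynomial has $\ell$ zeros $z_1,\dots,z_\ell$ in $(m,bm)$.

For the unit clock, a response has degree at most $\ell$. At $r=r_0=b$, the variable $z$ ranges over $[1,b]$. Every admissible block then has $\max_{I_b}|\Phi|\ge\rho^\ell$, so $\Lambda\le-\log\rho$.

Conversely, for any $r$ take $m=\max(1,ar)$. Then $z\in[m,bm]$ on $I_r$, and $r\le2m$ because $a\ge1/2$. Let $y_i$ be $r$ or $1$ according as the $i$th label is $1$ or $0$. The statistic $\prod_{i=1}^\ell(1-y_i/z_i)$ has modulus strictly below $1$, and its response is the extremal polynomial. A suitable multiple, by a number in $(1,2]$, is an admissible block with $\max_{I_r}|\Phi|\le4\rho^\ell$. Letting $\ell\to\infty$ gives $\Lambda_r\ge-\log\rho$. Theorem 3 completes the proof. □

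The constant in Equation 21 cannot be $1$. In the example at the start of Section 2, the equilibrium inflow to $x$ by time $t$ is at most $at\,\pi(x)$. Every rule that preserves $\pi$ therefore has $\eta(t)\ge1-at$, which exceeds $e^{-t}$ for small $t$.

As described, the rule eventually stops accepting. If a continuing sampler is wanted, it may be restarted with empty memory every $t_1$ units of time. Equation 21 applies to each period, so the restarted rule preserves $\pi$ and has exponent at least $1-(\log C)/t_1$.

## 3 Application to Bayesian restoration of images

In the image model of [1], consider one pixel with finitely many gray levels and with its neighbors held fixed. If its observed value is $g$, its conditional Gibbs distribution is

$$\pi(y)\propto\exp\left(-\frac{(y-g)^2}{2\sigma^2T}-\frac{V(y)}T\right).$$

Here $V$ is a sum of eight clique potentials, each with values in $[-h,0]$. Take the generator $\gamma(y)\propto\exp(-(y-g)^2/(2\sigma^2T))$. The weights are proportional to $e^{-V(y)/T}$, so Equation 1 holds with $b=1/a=e^{8h/T}$, whatever the number of gray levels.

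With the Poisson clock, minorization guarantees the characteristic time $e^{8h/T}$ for Metropolis–Hastings. Theorem 4 gives characteristic time $1$ when $\sinh(8h/T)<1$. Otherwise it gives every characteristic time above $\sinh(8h/T)$. These statements concern one conditional distribution, and not the mixing of the whole image.

### 3.1 Algorithm

A much simpler rule is available when the generator does not depend on the state and no weight is more than twice another. For such a generator, the condition on the weights holds if $\bar\delta\le1/3$. In the pixel model it holds if $T\ge8h/\log2$. The rule spreads a rejection-free move among three states, of the kind studied by Tjelmeland [17], over two successive decisions.

**Algorithm B**

1. Let $w_0$ be the weight of the current state.
2. Accept the next candidate, of weight $w_1$, with probability $\min(1,w_1/w_0)$.
3. Let the following candidate have weight $w_2$. If step 2 rejected, accept it. Otherwise reject it with probability $(w_0+w_1-w_2)/(2\min(w_0,w_1))$.
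4. Return to step 1.

The three weights satisfy the triangle inequalities, so the expression in step 3 lies in $[0,1]$. The algorithm uses neither the arrival times nor the value of $\bar\delta$.

**Theorem 5:** Suppose that $\gamma$ does not depend on the state, that $\max w\le2\min w$, and that $|\gamma/\pi-1|\le\bar\delta$. With the Poisson clock, Algorithm B satisfies

$$\bar\epsilon(t)\le\min\big(e^{\bar\delta t},(1+\bar\delta t)^2\big)\,e^{-t}\,\bar\epsilon(0)\qquad(t\ge0).$$

**Proof:** A cycle ends at its first candidate with probability $(w_0+w_1-w_2)/(2w_0)$, and at its second with probability $(w_0+w_2-w_1)/(2w_0)$. Its transition matrix is therefore

$$\gamma(y)\,\frac{w(x)+w(y)-Z}{w(x)}=\pi(y)\big[1-\delta(x)\delta(y)\big].$$

Put $\chi^2=\sum_x\pi(x)\delta(x)^2\le\bar\delta^2$. If $\chi=0$, the generator is exact and the claim is immediate, so assume $\chi>0$.

Let $(\mathcal Af)(y)=\delta(y)\sum_x\pi(x)\delta(x)f(x)$, and let $\mathcal M$ be the Metropolis–Hastings operator. On functions of mean zero under $\pi$, with the maximum norm,

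$$\|\mathcal A\|\le\bar\delta\chi,\qquad \|\mathcal M\|\le\bar\delta,\qquad \mathcal A^2=\chi^2\mathcal A.$$

Let $\epsilon_n$ be the deviation after $n$ candidates. Then $\epsilon_{2j}=(-1)^j\chi^{2j-2}\mathcal A\epsilon_0$ for $j\ge1$, and $\epsilon_{2j+1}=\mathcal M\epsilon_{2j}$ for $j\ge0$. In particular $\|\epsilon_n\|\le\bar\delta^n\|\epsilon_0\|$, which gives the factor $e^{\bar\delta t}$. Summing the Poisson series exactly gives

$$e^t\epsilon(\cdot,t)=\left[I+t\mathcal M-\frac{1-\cos\chi t}{\chi^2}\,\mathcal A-\frac{\chi t-\sin\chi t}{\chi^3}\,\mathcal M\mathcal A\right]\epsilon_0.$$

For $u\ge0$ we have $0\le1-\cos u\le u$ and $0\le u-\sin u\le u^2/2$. The operator in brackets therefore has norm at most $1+2\bar\delta t+\bar\delta^2t^2/2\le(1+\bar\delta t)^2$. □

### 3.2 Dependence on the generator

The table compares worst-case characteristic times for the Poisson clock and asymptotic factors per candidate for the unit clock.

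| $\bar\delta$ | Time: bound in [1] | Time: Metropolis–Hastings | Time: optimal | Factor: Metropolis–Hastings | Factor: optimal |
|---|---|---|---|---|---|
| 0.25 | 2 | 1.33 | 1 | 0.25 | 0.056 |
| 0.40 | 5 | 1.67 | 1 | 0.40 | 0.084 |
| 0.50 | none | 2 | 1 | 0.50 | 0.101 |
| 0.60 | none | 2.5 | 1 | 0.60 | not evaluated |
| 0.90 | none | 10 | at most 4.74 | 0.90 | not evaluated |

By Equation 22, the optimal characteristic time is strictly below that of Metropolis–Hastings for every $0<\bar\delta<1$. It exceeds $1$ when $\bar\delta>\sqrt{8/9}$, and it has order $1/(1-\bar\delta)$ as $\bar\delta\to1$. Some restriction on the generator is therefore necessary for Equation 21.

## 4 Conclusion

Under the hypothesis of Bilbro's theorem, and somewhat beyond it, an acceptance rule with memory removes the effect of the generator's error on the continuous-time convergence exponent. For every two-sided bound on the generator, and for both clocks, rules of this form approach the best worst-case exponent.

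Three questions remain. The largest $\bar\delta$ that permits characteristic time $1$ is located here only between $(\sqrt5-1)/2$ and $\sqrt{8/9}$. The constant in Equation 21 has not been optimized and may be large, so no claim about practical running time is made. Finally, a rule as simple as Algorithm B has not been found for general state-dependent generators.
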